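# It matters how we came to agree - Equilibria of the judging norm under rare errors and rare opinion synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

People who judge each other privately can still come to agree, by talking in pairs or by listening to a common source. We ask whether two ways of creating agreement at the same rate must sustain the same amount of help. For the judging norm, the answer is no.

We study the equilibria of an infinite homogeneous population. Without errors and with full observation, they form an explicit curve in agreement-reputation space, and reputations follow the Beta$(1,\theta)$ laws. We then determine which point of this curve the equilibria approach when the error rate $\delta$ and the synchronization rate $\eta$ vanish and a fraction $O(\delta)$ of observations is missed.

With full observation, gossip in pairs gives the limiting cooperation rate $\eta/(\eta+2\delta)$. Broadcasts to everybody give $\min\{1,\log\delta/(2\log\eta)\}$. Broadcasts to a fixed smaller fraction give no cooperation if $\eta\ll\sqrt\delta$ and full cooperation if $\eta\gg\sqrt\delta$. All three mechanisms have exactly the same direct effect on average reputation and average agreement, so a model that tracks only these two averages cannot tell them apart.

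**Keywords: cooperation, indirect reciprocity, private assessment, judging, gossip, stick-breaking**

## 1 Introduction

Much of human helpfulness rests on what third parties think. If I help you, others may approve and help me later. This mechanism, indirect reciprocity (IR), works well when everybody holds the same opinions (Ohtsuki and Iwasa, 2004). It is more fragile under private assessment, because an act that looks justified to me can look wrong to you (Hilbe et al., 2018).

Krellner and Han (2023) therefore describe a population by two numbers, its average reputation $r$ and its average agreement $a$. Their *A-R-model* reproduces simulations of most strategies closely. They propose to add opinion synchronization to it, in order to predict what communication does for cooperation.

Their supplement also records an oddity. For the norm *judging* (L8 of the leading eight) at very low error rates, the model hardly moves on a whole band of states, and their solver returns several equilibria. They treat this as a numerical difficulty and set these cases aside.

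We ask whether this band is real and, if so, what decides the position of a population on it. The second question also tests the proposed extension. If two averages suffice, it should only matter how fast communication creates agreement, and not how it does so.

Earlier work points towards such an equivalence. Kawakatsu et al. (2024) show that gossip among peers and consulting a single source are equivalent after a change of parameters. In their model, however, observation itself creates no additional agreement. Murase and Hilbe (2024) show that the first two moments of the reputation distribution decide whether conditional cooperation is stable under a second-order norm. They leave open how these moments depend on the social setting in general.

Less is known about judging itself. Fujimoto and Ohtsuki (2024) derive an equation for the reputation distribution under each of the leading eight. They have analytical solutions for simple standing and stern judging, and treat the other six norms, including judging, numerically. In finite populations without errors, judging produces exclusive groups (Isagozawa et al., 2016). Bae et al. (2025) study how isolated errors rearrange these groups. We take the limits in the other order, with the infinite population first.

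We make two contributions. First, we find all equilibria of error-free judging under full observation and show that they account for the band. Second, we determine which of them is selected by rare errors and rare synchronization. For one and the same rate of creating agreement, equilibrium cooperation can tend to $1$, to $0$ or to a value in between, depending on the mechanism. All proofs are in the Supplementary Information (**SI**).

## 2 Methods

### 2.1 Judging under private assessment

The population is infinite and well mixed. The *reputation* of a player is the fraction of others who consider that player good. As in Krellner and Han (2023) and Fujimoto and Ohtsuki (2024), individual opinions are independent once the reputations are given.

Each player becomes a donor at rate $1$ and meets a random recipient. Donors help exactly those recipients they like. Observers approve of helping the good. They disapprove of refusing the good and of helping the bad, and they ignore a refusal to help the bad. In the notation of Krellner and Han, this is $\alpha=(1,-1,-1,0)$ and $\beta=(1,0)$.

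Let the donor have reputation $x$ and the recipient reputation $y$. The donor cooperates with probability $y$. Without errors and with full observation, the donor's new reputation is

$$
Z_C=y\quad\text{after cooperation},\qquad Z_D=x(1-y)\quad\text{after defection}.
$$

In general, each player observes with probability $\psi$. An observer misperceives the action with probability $\epsilon$ and reverses the resulting opinion with probability $\mu$, where $\epsilon,\mu\le 1/2$. The new reputation after cooperation is then

$$
\Gamma_C=(1-\psi)x+\psi\Big(\mu+(1-2\mu)\big((1-\epsilon)Z_C+\epsilon Z_D\big)\Big),\tag{1}
$$

and $\Gamma_D$ is obtained by exchanging $Z_C$ and $Z_D$. We write $Z$ and $\Gamma$ for the values belonging to the action actually taken. The total error rate is $\delta=\mu+\epsilon$.

### 2.2 Opinion synchronization

In a *broadcast with reach* $q\in(0,1]$, a random person announces their opinion about a player, and everybody else adopts it with probability $q$. Each player is the subject of a broadcast at rate $\eta/q^2$. Hence two given observers adopt the same announcement at rate $\eta$, whatever the reach.

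On functions $\varphi$ of a reputation, broadcasts act by $\eta\,\mathcal G_q$, where

$$
\mathcal G_q\varphi(x)=\frac{x\,\varphi\big(x+q(1-x)\big)+(1-x)\,\varphi(x-qx)-\varphi(x)}{q^2}.
$$

We use $q=0$ for *gossip in pairs*. Here each pair of observers discusses a given player at rate $\eta$, and one of them copies the other. In a large population this gives

$$
\mathcal G_0\varphi(x)=\tfrac12x(1-x)\varphi''(x),
$$

which is also the limit of $\mathcal G_q$ as $q\to0$. These operators are familiar from population genetics, as Wright-Fisher drift and sweepstakes reproduction (Eldon and Wakeley, 2006).

### 2.3 Full model and A-R-model

Let $\nu$ be the distribution of reputations, and let $x$ and $y$ be independent with law $\nu$. The full model is

$$
\frac{d}{dt}E\varphi(x)=E\varphi(\Gamma)-E\varphi(x)+\eta\,E\,\mathcal G_q\varphi(x)\qquad\text{for all polynomials }\varphi.\tag{2}
$$

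An *equilibrium* is a law $\nu$ for which the right-hand side always vanishes. Equilibria exist for all parameters (SI, section S1). The average reputation $r=Ex$ is also the cooperation rate, and the average agreement is $a=E[x^2+(1-x)^2]$.

The A-R-model evaluates the changes $\Delta_r$ and $\Delta_a$ given by (2) on a two-group law. A fraction $r$ of players has reputation $r+d(1-r)$ and the rest have reputation $r-dr$, where $d^2=1-(1-a)/(2r(1-r))$.

For every $q$ we have $\mathcal G_qx=0$ and $\mathcal G_qx^2=x(1-x)$. So, for every law $\nu$, synchronization contributes exactly

$$
0\ \text{ to }\Delta_r\qquad\text{and}\qquad\eta(1-a)\ \text{ to }\Delta_a.\tag{3}
$$

The reach $q$ therefore does not appear in the A-R-model.

## 3 Results

For $0<\theta<\infty$, let $\pi_\theta$ be the Beta$(1,\theta)$ law, with density $\theta(1-x)^{\theta-1}$. Let $\pi_0$ give everybody reputation $1$, and let $\pi_\infty$ give everybody reputation $0$.

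**Theorem 1 (the band).** *Let $\mu=\epsilon=\eta=0$ and $\psi=1$. The equilibria of (2) are exactly the laws $\pi_\theta$ with $0\le\theta\le\infty$. They satisfy*

$$
r=\frac1{1+\theta},\qquad a=\frac{1-r+2r^2}{1+r}.\tag{4}
$$

*For $0<r<1$, the A-R-model has $\Delta_r=0$ exactly on this curve. Along the curve it has $|\Delta_a|<0.007$, with $\Delta_a=0$ only at $r=1/2$.*

Thus every cooperation rate occurs at exactly one equilibrium, and the A-R-model almost, but not quite, sees this continuum. Krellner and Han found a band for one other strategy, $\alpha=(0,1,1,-1)$. That strategy becomes judging when we exchange good with bad and cooperation with defection, so the same explanation applies.

The Beta laws come from stick-breaking. Without errors, you like me if you liked the last recipient I helped and none of those I have refused since. Going backwards in time, each of my recipients breaks off a share of the remaining observers. My admirers form the piece in which I fall myself. Invariance of Beta$(1,\theta)$ stick-breaking under such size-biased sampling is classical (McCloskey, 1965; Pitman, 1996; see Last, 2020, for a related characterization). The first assertion of Theorem 1 is a version of this fact, and our contribution there is the connection to judging.

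We now turn to the main result.

**Theorem 2 (selection on the band).** *Fix $q\in[0,1]$. Take a sequence of parameters with $\mu>0$ and*

$$
\delta\to0,\qquad\eta\to0,\qquad(1-\psi)/\delta\to\lambda\in[0,\infty),
$$

*and choose any equilibrium of (2) for each member of the sequence. In each case below, these equilibria converge weakly to the law $\pi_\theta$ with mean $r^*$.*

**(a) Gossip in pairs.** *Let $q=0$ and $2\delta/\eta\to\rho\in[0,\infty]$. Then $r^*=1$ if $\rho=0$, and $r^*=0$ if $\rho=\infty$. Otherwise $r^*$ is the unique solution in $(0,1)$ of*

$$
\frac{1-r^*}{r^*}=\rho\,\big(1+\lambda(1-r^*)\big).\tag{5}
$$

**(b) Partial broadcasts.** *Let $0<q<1$. Then $r^*=0$ if $\eta/\sqrt\delta\to0$, and $r^*=1$ if $\eta/\sqrt\delta\to\infty$.*

**(c) Complete broadcasts.** *Let $q=1$ and $2\log\eta/\log\delta\to p\in[0,\infty]$. Then $r^*=\min\{1,1/p\}$.*

The case $\eta=0$ is included, with $\rho=p=\infty$. So without synchronization, equilibrium cooperation vanishes as errors become rare. In every case, the limiting agreement follows from (4).

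**Table 1. Limiting cooperation rate at equilibrium as $\delta\to0$, with $\psi=1$.** Within each row, the A-R-model has identical equations for the three mechanisms.

| | gossip in pairs | partial broadcasts | complete broadcasts |
|---|:-:|:-:|:-:|
| $\eta=\delta^{1/4}$ | $1$ | $1$ | $1$ |
| $\eta=\delta^{3/4}$ | $1$ | $0$ | $2/3$ |
| $\eta=\delta$ | $1/3$ | $0$ | $1/2$ |
| $\eta=\delta^{2}$ | $0$ | $0$ | $1/4$ |
| $\eta=0$ | $0$ | $0$ | $0$ |

The second row shows the largest possible discrepancy. It cannot be repaired by replacing the two groups with a better family of laws indexed by $r$ and $a$. By (3), any such model is still independent of $q$. Note also that the ranking of gossip and complete broadcasts reverses between the second and third rows.

The intuition is as follows. To newly win the approval of $k$ observers, I must help somebody who is liked by $k+1$ people, namely those observers and myself. Good reputation is therefore handed down from players whom almost everybody likes. Under $\pi_\theta$, the probability that $k$ observers all like a player is of order $k^{-\theta}$. Errors spoil such unanimity at a rate of order $\delta k$, and handing it down from $2k$ observers to $k$ takes $k$ steps. So errors cut off the supply at $k\approx\delta^{-1/2}$.

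What matters is how synchronization acts on groups of that size, while agreement only records how it acts on pairs. Complete broadcasts, for example, supply unanimity of order $\eta k$ at this scale. Equating $\eta k$ with $k^{-\theta}$ suggests the formula in (c).

The cooperation in Theorem 2 also resists the unconditional strategies. Let help cost $1$ and give a benefit $b$.

**Corollary.** *Fix $b>1$ and any case of Theorem 2 with $r^*>0$. Far enough along the sequence, rare AllC mutants and rare AllD mutants both earn strictly less than the residents at equilibrium.*

## 4 Discussion

The band reported by Krellner and Han (2023) reflects an exact continuum of error-free equilibria. On this continuum, weak forces have large effects. Under complete broadcasts, a synchronization rate equal to any fixed positive power of the error rate sustains a positive limiting level of cooperation. If broadcasts reach 99% of the population instead, the same limit is zero as soon as $\eta\ll\sqrt\delta$.

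These findings are compatible with Murase and Hilbe (2024). Their criterion takes the equilibrium values of reputation and agreement as given. We show that predicting those values can require much more information. For the same reason, an equivalence between forms of gossip like that of Kawakatsu et al. (2024) cannot be obtained here by matching their effect on agreement.

Our results have several limitations.

- They describe all equilibria of the infinite-population model (2). We have not shown that the equilibria are unique or attracting, and cycles are not excluded.
- Theorem 2 is asymptotic and needs almost full observation. We give no error bounds for finite populations.
- For partial broadcasts, we have not determined the limit when $\eta$ is of order $\sqrt\delta$.
- We compare mechanisms at equal rates of creating agreement. A comparison at equal communication cost would be a different question.

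## Supplementary Information

Throughout, $m_k=Ex^k$ and $w_k=E(1-x)^k$. These are the probabilities that $k$ observers all like, or all dislike, a random player. Directly from the definition of $Z$,

$$
EZ^k=m_{k+1}+w_{k+1}m_k.\tag{6}
$$

### S1 Existence of equilibria and proof of Theorem 1

**Existence.** Freeze the law of the recipients. Then (2) describes a Feller process on $[0,1]$. It consists of jumps at a bounded rate, added to a Wright-Fisher diffusion if $q=0$. So the set of laws for which the frozen right-hand side vanishes is nonempty, and it is convex. This set has closed graph as a function of the frozen law, because all integrands are polynomials. The Kakutani-Fan-Glicksberg theorem gives an equilibrium.

**The band.** By (6), the error-free equilibrium conditions are

$$
m_{k+1}=(1-w_{k+1})\,m_k\qquad(k\ge1).
$$

The laws $\pi_0$ and $\pi_\infty$ satisfy them. So does $\pi_\theta$, since it has $m_k/m_{k-1}=k/(\theta+k)$ and $w_k=\theta/(\theta+k)$. These formulas also give (4), because $a=m_2+w_2$.

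Conversely, $r=1$ forces $\nu=\pi_0$. If $r<1$, expand $w_{k+1}$ in moments. The $k$-th condition then expresses $(1+(-1)^{k+1}m_k)\,m_{k+1}$ through $m_1,\dots,m_k$. The bracket is nonzero because $m_k<1$. So $r$ determines all moments, and hence $\nu$.

**The A-R-model.** By (6), $\Delta_r=(1+r)m_2-2r^2$. This vanishes exactly on the curve (4), where $d^2=r/(1+r)$.

On the curve, the two-group law and $\pi_\theta$ share their first two moments. Their third central moments are $r(1-r)(1-2r)$ times $d^3$ and $2d^4/(1+d^2)$, respectively. In $EZ^2-m_2$, the moment $m_3$ has coefficient $1-m_2$. Since $a=1-2r+2m_2$ and $\pi_\theta$ is an equilibrium,

$$
\Delta_a=2(1-m_2)\,r(1-r)(1-2r)\,\frac{d^3(1-d)^2}{1+d^2}.
$$

Finally, $|r(1-r)(1-2r)|<0.097$ and $d^3(1-d)^2<0.035$. ∎

### S2 Two ways to measure the position on the band

From now on we work under the assumptions of Theorem 2. Any weak limit of the equilibria solves the error-free equations. By compactness and Theorem 1, we may pass to a subsequence with $\nu\to\pi_\theta$ for some $\theta\in[0,\infty]$. It remains to identify $\theta$. All limits, and the word "eventually", refer to this subsequence. The law of $Z$ also tends to $\pi_\theta$.

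Put $\sigma=\delta+1-\psi$, so that $\sigma=O(\delta)$. Since $\mu>0$, we eventually have $0<r<1$. We call a sequence of indices $k$ *admissible* if $k\to\infty$ and $\delta k^2$ stays bounded. Define

$$
S_k=k\,w_{k-1},\qquad A_k=\frac{k(m_{k-1}-m_k)}{m_k},\qquad g_k=\eta\,E\,\mathcal G_qx^k,
$$

with $S_0=0$. Note that $0\le S_k\le k$ and $A_k\ge0$. For fixed $i$,

$$
S_i\to\frac{i\theta}{\theta+i-1}\quad(i\ge2),\qquad A_i\to\theta\quad(i\ge1,\ \theta<\infty),\tag{7}
$$

where the first limit means $i$ if $\theta=\infty$. So $S_k$ measures $\theta$ among rarely liked players, and $A_k$ measures it among widely liked players. We will compare the two at admissible indices.

**Two inequalities.** By (1), $\Gamma$ is a convex combination of numbers in $[0,1]$ in which $Z$ has weight at least $1-\sigma$. Hence

$$
\Gamma\ge(1-\sigma)Z,\qquad1-\Gamma\ge(1-\sigma)(1-Z),\qquad|\Gamma-Z|\le\sigma.
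$$

Also, $\mathcal G_q\varphi\ge0$ for convex $\varphi$. With (6), the equilibrium condition for $x^k$ gives

$$
m_k\ge(1-\sigma)^k\,(m_{k+1}+w_{k+1}m_k)+g_k,\qquad g_k\ge0.\tag{8}
$$

Let $P(k,i)=\binom ki E[(1-y)^iy^{k-i}]$ be the probability that exactly $i$ of $k$ observers dislike a recipient. Expanding $1-x(1-y)=y+(1-y)(1-x)$ by the binomial theorem gives

$$
kE(1-Z)^{k-1}=u_k+(PS)_k,\qquad u_k=kE[y(1-y)^{k-1}].\tag{9}
$$

The equilibrium condition for $k(1-x)^{k-1}$ therefore gives

$$
S_k\ge(1-\sigma)^k(PS)_k.\tag{10}
$$

**A decreasing chain.** Let $N_0=k,N_1,\dots$ be the Markov chain with kernel $P$. This is the chain of the Bernoulli sieve (Gnedin, 2004). Without errors and synchronization, (9) is the recursion for the expected number of singleton boxes, whose limit for a fixed law was found by Gnedin et al. (2008). We need estimates for a perturbed recursion with a varying law, and we prove them directly.

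For an integer $L\ge2$, let $T$ be the first time with $N_T\le L$. Since $E[N_{s+1}\mid N_s]=(1-r)N_s$, this time is finite and

$$
E_k\sum_{s<T}N_s\le k/r.\tag{11}
$$

For $t>0$, put $V(n)=(n+1)^{-t/2}$. By convexity, for $n\ge1$,

$$
(PV)(n)-V(n)\ge V((1-r)n)-V(n)\ge t\,2^{-t/2-2}\,r\,n^{-t/2}.
$$

We sum this along the chain and use $0\le V\le1$ and $N_s>L$ for $s<T$. With a constant $C_t$ depending only on $t$, this gives

$$
E_k\sum_{s<T}N_s^{-t}\le C_tL^{-t/2}/r.\tag{12}
$$

Now let $1\le\ell\le L<k$, and suppose that $m_i\le Br\,i^{-t}$ for $1\le i\le k$. If fewer than $\ell$ of $n\ge\ell$ observers dislike a recipient, then one of $\ell$ disjoint groups of size $\lfloor n/\ell\rfloor$ likes that recipient unanimously. A jump from $n$ to below $\ell$ thus has probability at most $\ell\,m_{\lfloor n/\ell\rfloor}$. By (12),

$$
\Pr\nolimits_k(N_T<\ell)\le B\,\ell\,(2\ell)^t\,C_tL^{-t/2}.\tag{13}
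$$

This bound does not involve $r$.

Lastly, let $h_k$ be the probability that the chain visits $1$. Then $h_0=0$, $h_1=1$ and $h_k=(Ph)_k$ for $k\ge2$. Moreover $P(k,0)=m_k>0$ and $P(k,1)=A_km_k$. If $h_k=\max_{2\le i\le k}h_i$, it follows that $h_k\le A_km_k+h_k(1-m_k-A_km_k)$. Thus

$$
h_k=\max_{2\le i\le k}h_i\quad\Longrightarrow\quad h_k\le A_k(1-h_k).\tag{14}
$$

If $\theta=0$, then $P(i,0)\to1$, and so $h_i\to0$ for every fixed $i\ge2$.

### S3 Players whom almost nobody likes

**Lemma 1.** *Let $0<t<\theta\le\infty$, and let $K$ be admissible. There are constants $\ell$ and $B$ such that eventually*

$$
S_k\ge t\quad(\ell\le k\le K),\qquad m_k\le Br\,k^{-t}\quad(1\le k\le K).
$$

*Proof.* Fix $t'\in(t,\theta)$. By (7), choose $\ell\ge3$ such that $\lim S_i>t'$ for every fixed $i\ge\ell$. We use induction on $k\le K$ and assume $S_i\ge t$ for $\ell\le i<k$.

Eventually $\sigma K\le1/2$. Then (8) gives, for $1\le n\le K$,

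$$
\frac{m_{n+1}}{m_n}\le1+2\sigma n-w_{n+1}\le\exp\Big(2\sigma n-\frac{S_{n+2}}{n+2}\Big).
$$

Multiplying these bounds gives $m_i\le r\,e^{\sigma K^2}(\ell/i)^t$ for $1\le i\le k$. This is the second claim up to index $k$, with $B=\ell^t\exp(\sup\sigma K^2)$.

It remains to show $S_k\ge t$. Put $\gamma=(1-t/t')/2$ and $H=\sup\sigma K^2/\gamma$. Fix $L\ge\max\{\ell,\,2H,\,te^{2H}\}$ so large that the bound (13) is at most $\gamma$. This choice does not depend on $k$. Eventually $S_i\ge t'$ for $\ell\le i\le L$, so we may assume $k>L$.

If $\sigma k/r\le\gamma$, we iterate (10) up to time $T$ and use (11) and (13):

$$
S_k\ge E_k\Big[S_{N_T}\prod_{s<T}(1-\sigma)^{N_s}\Big]\ge t'\Big(1-\Pr\nolimits_k(N_T<\ell)-\frac{\sigma k}r\Big)\ge t.
$$

Otherwise $kr<H$, and hence $r\le1/2$. Jensen's inequality then gives $S_k\ge k(1-r)^k\ge Le^{-2H}\ge t$. ∎

**Lemma 2.** *Let $\theta<\infty$, and let $K$ be admissible. Assume that $\eta K^2$ is bounded if $q=0$, and that $\eta K\to0$ if $q>0$. Then $S_K\to\theta$ if $\theta>0$, and $S_K-h_K\to0$ if $\theta=0$. In both cases $S_K\le\theta+1+o(1)$ and $u_K\to0$.*

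*Proof.* By (9), the equilibrium condition reads $S_k=(PS)_k+u_k+e_k$, where

$$
e_k=kE\big[(1-\Gamma)^{k-1}-(1-Z)^{k-1}\big]+k\eta\,E\,\mathcal G_q(1-x)^{k-1}.
$$

Let $S^*=\max_{k\le K}S_k$. For $3\le k\le K$ we have $k-1-\lfloor k/2\rfloor\ge k/4$ and $kye^{-ky/4}\le2$. Hence

$$
u_k\le2w_{\lfloor k/2\rfloor}\le4S^*/k.
$$

By the mean value theorem, the first term of $e_k$ has absolute value at most $\sigma k^2e^{\sigma k}Ee^{-(k-2)Z}$. The second term is nonnegative. It is at most $\eta k^2E[kx(1-x)^{k-2}]$ if $q=0$, and at most $\eta k/q^2$ if $q>0$.

The functions $e^{-(k-2)x}$ and $kx(1-x)^{k-2}$ are uniformly bounded for $k\ge3$. As $k\to\infty$, they tend to zero uniformly away from $x=0$. Since $\pi_\theta$ has no atom at $0$, we obtain

$$
|e_k|\le\chi_L\,k/K\quad(L<k\le K),\qquad\text{with}\quad\lim_{L\to\infty}\limsup\chi_L=0.
$$

Summing the recursion along the chain, (11) and (12) give

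$$
\max_{k\le K}\big|S_k-E_kS_{N_T}\big|\le\big(4C_1S^*L^{-1/2}+\chi_L\big)/r.\tag{15}
$$

Here $r\to1/(1+\theta)>0$ and $S_{N_T}\le L$. For one large fixed $L$, this yields $S^*\le L+S^*/2+1$ eventually. So $S^*$ is bounded and $u_K\to0$. Moreover, the limit superior of the right-hand side of (15) tends to zero as $L\to\infty$.

Suppose $\theta>0$, and fix $\ell\ge2$. By Lemma 1 and (13), $\limsup\Pr_K(N_T<\ell)$ also tends to zero as $L\to\infty$. With (7), this gives

$$
\limsup|S_K-\theta|\le\sup_{i\ge\ell}\Big|\frac{i\theta}{\theta+i-1}-\theta\Big|.
$$

Now let $\ell\to\infty$.

Suppose $\theta=0$. Then $S_i-h_i\to0$ for every fixed $i\ge0$. Since $h_K=E_Kh_{N_T}$, the claim follows from (15). ∎

### S4 Players whom almost everybody likes

**Lemma 3.** *Let $\theta<\infty$, and let $k$ satisfy the assumptions made on $K$ in Lemma 2. Put $c=1+\lambda\theta/(1+\theta)$. Then $m_{k-1}/m_k\to1$ and*

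$$
A_k=S_k-c\,\delta k^2+\frac{k\,g_{k-1}}{m_k}+o(1).\tag{16}
$$

*If $q=0$, then*

$$
\big(1-\tfrac12\eta k^2+o(1)\big)A_k=S_k-c\,\delta k^2+o(1).\tag{17}
$$

*Proof.* Fix $\gamma\in(0,1/2)$. The law $\pi_\theta$ gives positive mass to $(1-\gamma/2,1]$. So eventually $m_k$ is at least a positive constant times $(1-\gamma/2)^k$. Reputations below $1-\gamma$ therefore contribute only $o(m_k/k)$ to $m_{k-2}$, $m_{k-1}$ and $m_k$. As $\gamma$ is arbitrary,

$$
\frac{m_{k-1}}{m_k}\to1,\qquad\frac{k(m_{k-2}-m_{k-1})}{m_k}=(1+o(1))A_k+o(1).\tag{18}
$$

Next we estimate $E[\Gamma^n-Z^n]$ for $n=k-1$. The event $Z\le1-\gamma$ contributes at most $n\sigma(1-\gamma+\sigma)^{n-1}=o(\delta km_k)$ in absolute value. On the event $Z>1-\gamma$,

$$
\Gamma^n-Z^n=Z^n\Big(n\,\frac{\Gamma-Z}Z+O(n^2\sigma^2)\Big).
$$

Defections contribute $w_km_{k-1}=o(m_k)$ to $EZ^n$. On this event they thus contribute $o(\delta km_k)$ to the difference.

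Cooperations with $y>1-\gamma$ contribute $(1+o(1))m_k$ to $EZ^n$. For them, (1) gives

$$
\frac{\Gamma-Z}Z=-\delta-(1-\psi)(1-x)+O(\gamma\delta+\delta^2).
$$

Here $x$ is independent of $y$, and $E(1-x)\to\theta/(1+\theta)$. Letting $\gamma\to0$ shows that

$$
E[\Gamma^n-Z^n]=-(c+o(1))\,\delta k\,m_k.
$$

By (6), the equilibrium condition for $x^{k-1}$ is therefore

$$
m_{k-1}-m_k=w_km_{k-1}-(c+o(1))\,\delta k\,m_k+g_{k-1}.
$$

Multiply by $k/m_k$. By Lemma 2, $kw_k=S_k-u_k=S_k+o(1)$ is bounded, which gives (16).

For $q=0$ we have $g_{k-1}=\eta\binom{k-1}2(m_{k-2}-m_{k-1})$. So (17) follows from (16) and (18). ∎

**Lemma 4.** *Let $\eta>0$. Put $k=\lceil\sqrt{2/\eta}\,\rceil+1$ if $q=0$, and $k=\lceil q/\eta+1/q\rceil$ if $q>0$. If $k$ is admissible, then $\theta\le\liminf2\sigma k^2$.*

*Proof.* We first show that $g_k\ge m_k-m_{k+1}$. For $q=0$, this follows from $\eta\binom k2\ge1$ and $m_{k-1}-m_k\ge m_k-m_{k+1}$. For $q>0$, we use $(x+q(1-x))^k\ge x^k+kq(1-x)x^{k-1}$ to get

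$$
g_k\ge\eta q^{-2}(kq-1)(m_k-m_{k+1})\ge m_k-m_{k+1}.
$$

Inserting this in (8) gives $w_{k+1}\le(1-\sigma)^{-k}-1$. So eventually $S_{k+2}\le2\sigma k(k+2)$. By Lemma 1, every $t\in(0,\theta)$ eventually satisfies $t\le S_{k+2}$. ∎

### S5 Proof of Theorem 2

**(a) Gossip in pairs.** If $\rho=0$, Lemma 4 gives $\theta=0$.

Let $\rho=\infty$, and suppose $\theta<\infty$. Take $k=\lceil H\delta^{-1/2}\rceil$ with $H^2>\theta+1$. Then $\eta k^2\to0$. By Lemma 2 and $c\ge1$, the right-hand side of (17) is eventually negative. This contradicts $A_k\ge0$, so $\theta=\infty$.

Let $0<\rho<\infty$. Lemma 4 gives $\theta<\infty$. Suppose first that $\theta>0$. For fixed $\kappa>0$ and $k=\lceil\kappa\sqrt{2/\eta}\,\rceil$, equation (17) and Lemma 2 give

$$
(1-\kappa^2+o(1))A_k=\theta-c\rho\kappa^2+o(1).
$$

Since $A_k\ge0$, we have $\theta\ge c\rho\kappa^2$ for all $\kappa<1$, and $\theta\le c\rho\kappa^2$ for all $\kappa>1$. Hence $\theta=c\rho$, which is (5). Its solution in $(0,1)$ exists and is unique. Indeed, (5) can be written as $1/r^*=\rho\,(\lambda+1/(1-r^*))$, where the left-hand side decreases from infinity and the right-hand side increases to infinity.

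It remains to exclude $\theta=0$, in which case $c=1$. Fix $\kappa\in(0,1)$ with $\kappa^2<\rho(1-\kappa^2)$, and put $K=\lceil\kappa\sqrt{2/\eta}\,\rceil$. Let $k$ maximize $h_k$ over $2\le k\le K$. Along a further subsequence, $h_k\to h\le1$ and $\eta k^2/2\to v\le\kappa^2$.

Equation (17) at $K$, together with Lemma 2, shows that $h\ge\rho\kappa^2>0$. So $k\to\infty$, and (17) at $k$ gives $A_k\to(h-\rho v)/(1-v)$. Then (14) yields $h(1-v)\le(h-\rho v)(1-h)$, that is,

$$
h^2+\rho v(1-h)\le hv.
$$

This implies both $0<h\le v\le\kappa^2$ and $\rho(1-h)\le h$. Hence $\rho(1-\kappa^2)\le\kappa^2$, contrary to the choice of $\kappa$.

**(b) Partial broadcasts.** If $\eta/\sqrt\delta\to\infty$, Lemma 4 gives $\theta=0$.

Let $\eta/\sqrt\delta\to0$, and suppose $\theta<\infty$. Put $M=\theta+2$ and $K=\lceil H\delta^{-1/2}\rceil$ with $H^2>\theta+1$. Then $\eta K\to0$. Let $k$ be the first index up to $K$ with $A_k>M$, or let $k=K$ if there is none. By (7), $k\to\infty$. For $0\le i<k$,

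$$
\frac{m_i}{m_{k-1}}=\prod_{n=i+1}^{k-1}\Big(1+\frac{A_n}n\Big)\le\Big(\frac k{i+1}\Big)^M.
$$

Let $J$ be binomial with parameters $k-1$ and $1-q$. Then

$$
g_{k-1}\le\frac\eta{q^2}E\big(q+(1-q)x\big)^{k-1}=\frac\eta{q^2}Em_J\le\frac\eta{q^2}\,m_{k-1}\,E\Big(\frac k{J+1}\Big)^M.
$$

The last expectation is bounded, because $J\ge(1-q)k/2$ except with exponentially small probability. So $kg_{k-1}/m_k\to0$, and (16) gives

$$
0\le A_k\le\theta+1-\delta k^2+o(1).
$$

In particular $A_k\le M$ eventually, so $k=K$. But then the right-hand side is eventually negative. Hence $\theta=\infty$.

**(c) Complete broadcasts.** Here $g_k=\eta(r-m_k)$ for $k\ge1$. We must show that $\theta=\max\{0,p-1\}$.

*Upper bound.* Let $0<t<\theta$ and $K=\lceil\delta^{-1/2}\rceil$. By (8),

$$
m_k-m_{k+1}\ge\eta(r-m_k)-\sigma k\,m_{k+1}.
$$

Summing over $K\le k<2K$ gives

$$
(1+2\sigma K^2)\,m_K\ge\eta K(r-m_K).
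$$

Lemma 1 gives $m_K\le BrK^{-t}$. After dividing by $r$, we obtain $\eta=O(K^{-1-t})$, so $p\ge1+t$. Thus $\theta\le\max\{0,p-1\}$.

*Lower bound.* Suppose $\theta<p-1$, and fix a finite $t$ with $\theta<t<p-1$. Put $K=\lceil H\delta^{-1/2}\rceil$ with $H^2>\theta+1$. Then $\eta K^{1+t}\to0$. Let $k$ be the first index up to $K$ with $A_k>t$, or let $k=K$ if there is none. Again $k\to\infty$.

For any indices $n\to\infty$ with $n\le k$, we have $g_{n-1}\le\eta$ and

$$
m_{n-1}=\prod_{i=1}^{n-1}\Big(1+\frac{A_i}i\Big)^{-1}\ge(en)^{-t}.
$$

So (16) becomes

$$
A_n=S_n-c\,\delta n^2+o(1).\tag{19}
$$

We claim that $S_k\to\theta$. For $\theta>0$, this is Lemma 2. For $\theta=0$, let $n$ maximize $h_n$ over $2\le n\le k$, and suppose $h_n\to h>0$ along a subsequence. Then $n\to\infty$, and (19) with Lemma 2 gives $A_n\le h+o(1)$. By (14), $h\le h(1-h)$, which is impossible. So $h_k\to0$, and Lemma 2 proves the claim.

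Now (19) gives $A_k=\theta-c\,\delta k^2+o(1)$. Eventually this is below $t$, so $k=K$. But then it is eventually negative, a contradiction. ∎

### S6 Proof of the corollary

The maps $\Gamma_C$ and $\Gamma_D$ are affine in each of $x$ and $y$, and synchronization preserves means. So the stationary mean reputations of rare AllC and AllD players satisfy $r_C=\Gamma_C(r_C,r)$ and $r_D=\Gamma_D(r_D,r)$. From $|\Gamma-Z|\le\sigma$ we get $|r_C-r|\le\sigma$ and $r_D\le\sigma/r$.

Residents earn $(b-1)r\to(b-1)r^*>0$, while AllD earns $br_D\to0$.

The advantage of AllC over the residents is $b(r_C-r)-(1-r)$. This is eventually negative if $r^*<1$. If $r^*=1$, then eventually $1/2\le r<1$, and

$$
r_C=\mu+(1-2\mu)\big((1-\epsilon)r+\epsilon\,r_C(1-r)\big)\le\mu+(1-2\mu)r\le r.
$$

So the advantage is negative in this case as well. ∎

## References

Bae, M., Shimada, T., and Baek, S. K. (2025). Indirect reciprocity as a dynamics for weak balance. arXiv:2501.05824.

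Eldon, B. and Wakeley, J. (2006). Coalescent processes when the distribution of offspring number among individuals is highly skewed. *Genetics*, 172:2621-2633.

Fujimoto, Y. and Ohtsuki, H. (2024). Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment. *PRX Life*, 2:023009.

Gnedin, A. (2004). The Bernoulli sieve. *Bernoulli*, 10:79-96.

Gnedin, A., Iksanov, A., and Roesler, U. (2008). Small parts in the Bernoulli sieve. arXiv:0804.3052.

Hilbe, C., Schmid, L., Tkadlec, J., Chatterjee, K., and Nowak, M. A. (2018). Indirect reciprocity with private, noisy, and incomplete information. *PNAS*, 115:12241-12246.

Isagozawa, A., Shirakura, T., and Tanabe, S. (2016). Instability of group formation through indirect reciprocity under imperfect information and implementation error. arXiv:1603.04945.

Kawakatsu, M., Kessinger, T. A., and Plotkin, J. B. (2024). A mechanistic model of gossip, reputations, and cooperation. *PNAS*, 121:e2400689121.

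Krellner, M. and Han, T. A. (2023). We both think you did wrong - How agreement shapes and is shaped by indirect reciprocity. arXiv:2304.14826.

Last, G. (2020). An integral characterization of the Dirichlet process. *Journal of Theoretical Probability*, 33. arXiv:1803.11465.

McCloskey, J. W. (1965). *A model for the distribution of individuals by species in an environment*. PhD thesis, Michigan State University.

Murase, Y. and Hilbe, C. (2024). Indirect reciprocity under opinion synchronization. *PNAS*, 121:e2418364121.

Ohtsuki, H. and Iwasa, Y. (2004). How should we define goodness? Reputation dynamics in indirect reciprocity. *Journal of Theoretical Biology*, 231:107-120.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability*, 28:525-539.
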